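# Approximation Guarantees and a Complexity Dichotomy for the Robust Multi-product Newsvendor Model with Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Robust Multi-product Newsvendor Model with Substitution (R-MNMS), in which at most $k$ demands deviate from their nominal values and the substitution rates lie in a box. Zhang, Xie and Sarin showed that the model is NP-hard. They also gave a conservative approximation, a mixed integer linear program (MILP) of polynomial size, which is exact if there is no substitution or if all demands may deviate. We strengthen both results. Suppose that every demand can fall by at most a fraction $\theta>0$ and that every critical ratio is at least $\rho$. We first show that the worst-case ratio of the conservative approximation is exactly $(1-\theta)/(1-\theta\rho)$ whenever $\theta\rho\le(1-\theta)^2$, and we give a positive lower bound for all other parameters with $\theta<1$. We then prove a dichotomy. If $\rho=1$ and $\theta\le(3-\sqrt5)/2$, the approximation is always exact and R-MNMS is NP-complete. For every other fixed pair $(\theta,\rho)$, R-MNMS is strongly $\Sigma_2^p$-complete, so no exact MILP can be constructed in polynomial time unless the polynomial hierarchy collapses.

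*Keywords:* Newsvendor model, substitution, cardinality-constrained uncertainty set, conservative approximation, polynomial hierarchy

---

## 1. Introduction

In R-MNMS, a retailer orders $n$ products before demand is known. Part of the unmet demand for each product moves to other products. The retailer maximizes the worst-case profit when at most $k$ demands may deviate.

Zhang, Xie and Sarin [14] introduced this model and proved that evaluating given order quantities is NP-hard. They proposed an exact MILP with exponentially many constraints and a conservative approximation of polynomial size. They proved the approximation exact in two cases, namely without substitution and for $k=n$.

Two questions remain. How much profit can the approximation lose in other cases? And could a different MILP of polynomial size be exact? NP-hardness does not settle the second question, since solving an MILP is itself NP-hard. This paper addresses both questions in terms of the relative demand deviations and the critical ratios.

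### 1.1. Relevant Literature

The earlier work falls into three groups.

The first concerns substitution. Netessine and Rudi [7] studied centralized and competitive versions of the model with a known demand distribution. Zhang, Xie and Sarin [13] showed that the deterministic model is NP-hard, and that it has an optimal solution in which each product is either not ordered or ordered up to its effective demand. Our assortment weights come from their formula. They also gave approximation algorithms for the stochastic model, whose objective differs from the one studied here.

The second concerns conservative approximations. The cardinality-constrained uncertainty set and the dualization of its budget are due to Bertsimas and Sim [2]. Ardestani-Jaafari and Delage [1] obtained conservative approximations for sums of piecewise linear functions by relaxing an inner MILP, and gave conditions for exactness. Their newsvendor application has no substitution. For R-MNMS, the closest result is [14, Theorem 5], which gives the two exact cases above. We know of no earlier bound on the loss outside these cases.

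The third concerns complexity beyond NP. Goerigk, Lendl and Wulf [3] and Grüne and Wulf [4] placed many robust combinatorial problems at higher levels of the polynomial hierarchy. Poss, Kurtz, Goerigk and Henke [8] classified general robust linear and integer programs. Woeginger [11] explains why such results rule out compact MILPs. These results do not cover R-MNMS, whose decisions are continuous and have no side constraints. For this model, the strongest hardness results we know of are the NP-hardness theorems in [13] and [14, Theorem 1].

### 1.2. Summary of Main Contributions

As in [14, Assumption 1], the substitution rates lie in a box. Suppose that each demand can fall by at most a fraction $\theta\in(0,1]$ of its nominal value, and that each critical ratio is at least $\rho\in[0,1]$. Let $\theta_0=(3-\sqrt5)/2\approx0.382$. Our results are as follows.

(i) For every budget and every substitution matrix, the conservative approximation attains at least the fraction
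$$\gamma(\theta,\rho)=\frac{1-\theta}{1-\min\{\theta\rho,(1-\theta)^2\}}$$
of the optimal profit. This is its exact worst-case ratio when $\theta\rho\le(1-\theta)^2$, and hence for every $\rho$ when $\theta\le\theta_0$.

(ii) If $\rho=1$ and $\theta\le\theta_0$, the approximation is exact and R-MNMS is NP-complete.

(iii) For every other fixed pair $(\theta,\rho)$, the approximation is inexact on some instance and R-MNMS is strongly $\Sigma_2^p$-complete.

Thus, unless the polynomial hierarchy collapses, one of these classes admits an exact MILP constructible in polynomial time if and only if the approximation of [14] is already exact on it.

Section 2 states the model, and Section 3 derives its structural properties. Section 4 proves the guarantee, Section 5 presents the dichotomy, and Section 6 concludes. The two longer proofs are in Appendix A.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. Vectors are in bold, and a tilde marks a random set.

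## 2. Model Formulation

Product $i\in[n]$ has nominal demand $D_i$ and downward deviation $l_i\in[0,D_i]$. Its price minus cost is $P_i$, and its price minus salvage value is $S_i$, where $0\le P_i\le S_i$. Its critical ratio is $P_i/S_i$. The smallest possible rate of substitution from $j$ to $i$ is $\alpha_{ji}\in[0,1]$, with $\alpha_{ii}=0$. The budget of uncertainty is $k\in\{0,\dots,n\}$.

A *scenario* is a set $Z\subseteq[n]$, with indicator vector $\boldsymbol z$. Products in $Z$ are *hit*, and the others are *spared*. For order quantities $\boldsymbol Q$, the demands, effective demands and profit are
$$D_j^Z=D_j-l_jz_j,\qquad d_i(\boldsymbol Q,Z)=D_i^Z+\sum_{j}\alpha_{ji}(D_j^Z-Q_j)_+,$$
$$\Pi(\boldsymbol Q,Z)=\sum_iP_iQ_i-\sum_iS_i\big(Q_i-d_i(\boldsymbol Q,Z)\big)_+.$$
In the form given by [14, Model (11)], R-MNMS is
$$v^*=\max_{\boldsymbol Q\ge\boldsymbol0}f(\boldsymbol Q),\qquad f(\boldsymbol Q)=\min_{|Z|\le k}\Pi(\boldsymbol Q,Z).\tag{1}$$
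Enlarging $Z$ never increases the profit. Also, lowering an order above $M_i=D_i+\sum_j\alpha_{ji}D_j$ to $M_i$ never decreases it.

### 2.1. The Conservative Approximation

For fixed $\boldsymbol Q$, we have $Q_i-d_i(\boldsymbol Q,Z)=a_i+\sum_jb_{ji}z_j$, where $a_i=Q_i-d_i(\boldsymbol Q,\emptyset)$, $b_{ii}=l_i$, and
$$b_{ji}=\alpha_{ji}\big[(D_j-Q_j)_+-(D_j-l_j-Q_j)_+\big]\ge0\qquad(j\ne i).$$
Define
$$f^{CA}(\boldsymbol Q)=\sum_iP_iQ_i-\max_{\boldsymbol x,\boldsymbol y,\boldsymbol z}\sum_iS_i\Big(a_ix_i+\sum_jb_{ji}y_{ji}\Big),\tag{2}$$
where the maximum is over $\boldsymbol x,\boldsymbol z\in[0,1]^n$ with $\sum_jz_j\le k$, and $0\le y_{ji}\le\min\{x_i,z_j\}$. The conservative approximation [14, Model (26)] is
$$v^{CA}=\max_{\boldsymbol0\le\boldsymbol Q\le\boldsymbol M}f^{CA}(\boldsymbol Q).$$
It is equivalent to an MILP of polynomial size [14, Model (27)].

### 2.2. Classes of Instances

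For $\theta\in(0,1]$ and $\rho\in[0,1]$, let $\mathcal I(\theta,\rho)$ be the class of instances with
$$l_i\le\theta D_i\quad\text{and}\quad P_i\ge\rho S_i\qquad\text{for all }i\in[n].$$
Every instance belongs to $\mathcal I(1,0)$. The case $\rho=1$ means that unsold units are salvaged at cost. Note that $\theta\le(1-\theta)^2$ if and only if $\theta\le\theta_0$.

## 3. Equivalent Reformulation and Model Properties

In this section, we interpret the conservative approximation probabilistically. We then compare both $v^{CA}$ and $v^*$ with the profits of assortments.

### 3.1. Equivalent Reformulation

The approximation imposes the budget only in expectation. The proof uses the threshold coupling behind the Lovász extension [6].

**Proposition 1.** *For every $\boldsymbol Q\ge\boldsymbol0$,*
$$f^{CA}(\boldsymbol Q)=\min\big\{\mathbb E\,\Pi(\boldsymbol Q,\tilde Z):\ \tilde Z\text{ is a random scenario with }\mathbb E|\tilde Z|\le k\big\}.$$

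*Proof.* Given $\tilde Z$, let $\mathcal E_i$ be the event $Q_i>d_i(\boldsymbol Q,\tilde Z)$. The values
$$x_i=\mathbb P(\mathcal E_i),\qquad z_j=\mathbb P(j\in\tilde Z),\qquad y_{ji}=\mathbb P(\mathcal E_i,\ j\in\tilde Z)$$
are feasible in (2), and $a_ix_i+\sum_jb_{ji}y_{ji}=\mathbb E(Q_i-d_i)_+$.

Conversely, given a feasible point of (2), draw $U$ uniformly from $[0,1]$ and put $\tilde Z=\{j:U\le z_j\}$. Then $\mathbb E|\tilde Z|\le k$, and
$$\mathbb E(Q_i-d_i)_+\ge\mathbb E\big[(Q_i-d_i)\mathbb 1_{\{U\le x_i\}}\big]=a_ix_i+\sum_jb_{ji}\min\{x_i,z_j\}\ge a_ix_i+\sum_jb_{ji}y_{ji}.\qquad\square$$

In particular, $f^{CA}\le f$. An optimal solution of the approximation therefore earns at least $v^{CA}$ in the worst case.

### 3.2. Comparison with Assortments

For an assortment $T\subseteq[n]$, let
$$w_j(T)=\begin{cases}P_j,&j\in T,\\ \sum_{i\in T}\alpha_{ji}P_i,&j\notin T.\end{cases}$$
This is the margin earned on one unit of demand for $j$ when exactly the products in $T$ are available. Define
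$$W_\rho(T)=\min\Big\{\sum_jw_j(T)(D_j-l_j\zeta_j):\ \boldsymbol\zeta\in[0,1]^n,\ \rho\sum_j\zeta_j\le k\Big\}.\tag{3}$$
The next bound adapts the threshold orders of [14, Theorem 3] to substitution.

**Proposition 2.** *If $P_i\ge\rho S_i$ for all $i$, then $v^{CA}\ge W_\rho(T)$ for every $T\subseteq[n]$.*

*Proof.* Write $w_j=w_j(T)$, and first let $\rho>0$. By linear programming duality, some $\lambda\ge0$ satisfies
$$W_\rho(T)=\sum_j\big[w_j(D_j-l_j)+\min\{w_jl_j,\rho\lambda\}\big]-\lambda k.$$
Choose $t_j\in[0,l_j]$ with $w_jt_j=\min\{w_jl_j,\rho\lambda\}$, and let $\widehat D_j=D_j-l_j+t_j$. Order nothing outside $T$, and put
$$Q_i=\widehat D_i+\sum_{j\notin T}\alpha_{ji}\widehat D_j\qquad(i\in T).$$
Then $\boldsymbol Q\le\boldsymbol M$ and $\sum_iP_iQ_i=\sum_jw_j\widehat D_j=W_\rho(T)+\lambda k$. Since $\widehat D_j-D_j^Z\le t_jz_j$, every scenario satisfies
$$\sum_iS_i(Q_i-d_i)_+\le\frac1\rho\sum_{i\in T}P_i\Big(t_iz_i+\sum_{j\notin T}\alpha_{ji}t_jz_j\Big)=\frac1\rho\sum_jw_jt_jz_j\le\lambda|Z|.$$
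Proposition 1 gives $f^{CA}(\boldsymbol Q)\ge W_\rho(T)$.

If $\rho=0$, use the same orders with $\boldsymbol t=\boldsymbol0$. No unit is ever left unsold, and the profit is $W_0(T)$. □

The following proposition is the main structural result. It replaces arbitrary order quantities by one assortment, which works simultaneously for all distributions with bounded marginals.

**Proposition 3.** *Suppose that $\boldsymbol l\le\theta\boldsymbol D$, where $\theta\in(0,1)$, $\rho\in[0,1]$ and $\theta\rho\le(1-\theta)^2$. For every $\boldsymbol Q\ge\boldsymbol0$, there is an assortment $T$ such that*
$$\mathbb E\,\Pi(\boldsymbol Q,\tilde Z)\le\sum_jw_j(T)\,\mathbb E D_j^{\tilde Z}$$
*for every random scenario with $\mathbb P(j\in\tilde Z)\le\rho$ for all $j$.*

*Proof.* See Appendix A.1. □

## 4. Performance Guarantee of the Conservative Approximation

We now combine the two comparisons.

**Theorem 1.** *Let $\theta\in(0,1]$ and $\rho\in[0,1]$.*

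*(i) Every instance in $\mathcal I(\theta,\rho)$ satisfies $\gamma(\theta,\rho)\,v^*\le v^{CA}\le v^*$.*

*(ii) If $\theta\rho\le(1-\theta)^2$, then the infimum of $v^{CA}/v^*$ over the instances in $\mathcal I(\theta,\rho)$ with $v^*>0$ equals $(1-\theta)/(1-\theta\rho)$.*

*Proof.* (i) The upper bound follows from $f^{CA}\le f$. For $\theta=1$, the lower bound is $0=f^{CA}(\boldsymbol0)$, so let $\theta<1$. Replacing $\rho$ by $\min\{\rho,(1-\theta)^2/\theta\}$ can only enlarge the class and leaves $\gamma$ unchanged. Hence we may assume $\theta\rho\le(1-\theta)^2$.

Let $\boldsymbol Q^*$ be optimal in (1), let $T$ be given by Proposition 3, and let $\boldsymbol\zeta$ be optimal in (3). The vector $\rho\boldsymbol\zeta$ lies in the integral polytope $\{\boldsymbol z\in[0,1]^n:\sum_jz_j\le k\}$. Thus some random scenario has marginals $\rho\zeta_j\le\rho$ and always satisfies $|\tilde Z|\le k$. It follows that
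$$v^*\le\mathbb E\,\Pi(\boldsymbol Q^*,\tilde Z)\le\sum_jw_j(T)(D_j-\rho l_j\zeta_j).$$
The function $(1-t)/(1-\rho t)$ is nonincreasing on $[0,\theta]$, so $D_j-l_j\zeta_j\ge\gamma\,(D_j-\rho l_j\zeta_j)$. With Proposition 2, we obtain
$$\gamma v^*\le W_\rho(T)\le v^{CA}.\tag{4}$$

(ii) Choose a rational $\theta'\in(0,\theta]$ and integers $1\le k\le N$ with $\rho':=k/N\ge\rho$. Take $N$ products with $D_j=1$, $l_j=\theta'$ and $P_j=S_j=0$. Add a product $0$ with $D_0=0$, $P_0=\rho'$ and $S_0=1$. Set $\alpha_{j0}=1$ for $j\in[N]$, and set all other rates to zero.

Ordering $N-\theta'k$ units of product $0$ and nothing else shows that $v^*\ge\rho'N(1-\theta'\rho')$. Now let $\tilde Z=[N]$ with probability $\rho'$, and $\tilde Z=\emptyset$ otherwise. By Proposition 1, every $\boldsymbol Q$ satisfies
$$f^{CA}(\boldsymbol Q)\le\rho'Q_0-\rho'\big(Q_0-(1-\theta')N\big)_+\le\rho'N(1-\theta').$$
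Hence
$$\frac{v^{CA}}{v^*}\le\frac{1-\theta'}{1-\theta'\rho'}.\tag{5}$$
Letting $(\theta',\rho')\to(\theta,\rho)$ completes the proof. □

When $\gamma=1$, inequality (4) and Proposition 2 give a formula for the optimal profit.

**Corollary 1.** *Suppose that $P_i=S_i$ and $l_i\le\theta_0D_i$ for all $i$. Then, for every budget and every substitution matrix,*
$$v^*=v^{CA}=\max_{T\subseteq[n]}\Big\{\sum_jw_j(T)D_j-\max_{|Z|\le k}\sum_{j\in Z}w_j(T)l_j\Big\}.\tag{6}$$

**Remark 1.** The parameter ranges in the experiments of [14, Section 6.1] imply critical ratios of at least $(85-50)/(85-22)=5/9$. On these ranges, Theorem 1 guarantees $90\%$ of the optimal profit for $\theta=0.2$ and more than $77\%$ for $\theta=0.4$, for all $n$, $k$ and $\boldsymbol\alpha$.

## 5. Complexity of R-MNMS

The decision version of R-MNMS asks whether $v^*\ge\tau$, given rational data and a rational number $\tau$. We have $\gamma(\theta,\rho)=1$ exactly when $\rho=1$ and $\theta\le\theta_0$. The same condition determines the complexity.

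**Theorem 2.** *Fix $\theta\in(0,1]$ and $\rho\in[0,1]$.*

*(i) If $\rho=1$ and $\theta\le\theta_0$, then $v^{CA}=v^*$ throughout $\mathcal I(\theta,\rho)$, and R-MNMS on this class is NP-complete.*

*(ii) If $\rho<1$ or $\theta>\theta_0$, then $v^{CA}<v^*$ for some instance in $\mathcal I(\theta,\rho)$, and R-MNMS on this class is $\Sigma_2^p$-complete.*

*Both hardness results hold even if $\sum_i\alpha_{ji}\le1$ for all $j$, and all numerators and denominators in the input are polynomially bounded.*

*Proof.* See Appendix A.2. □

An MILP can be solved in polynomial time with an NP oracle. Theorem 2 therefore has the following consequence.

**Corollary 2.** *Let $\rho<1$ or $\theta>\theta_0$. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, in which case the polynomial hierarchy collapses, no polynomial-time algorithm with an MILP oracle computes $v^*$ on $\mathcal I(\theta,\rho)$. In particular, under this assumption, no MILP with optimal value $v^*$ can be constructed in polynomial time.*

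**Remark 2.** The threshold $\theta_0$ comes from products ordered strictly between their lowest and their nominal demand. Such a product serves substituting customers when its own demand is low, and passes customers on when its own demand is high. For $\theta\le\theta_0$, Proposition 3 with $\rho=1$ shows that some assortment earns at least as much margin in every scenario. For $\theta>\theta_0$, the reduction uses these intermediate orders to encode the edges of a graph.

## 6. Conclusion

For substitution rates in a box, we determined the complexity of R-MNMS on every class $\mathcal I(\theta,\rho)$, and identified the classes on which the conservative approximation is always exact. We also determined its worst-case ratio when $\theta\rho\le(1-\theta)^2$. For the remaining parameters, we proved a lower bound, which is positive if $\theta<1$, but the exact ratio is open. Another open question is whether a similar guarantee holds when the substitution rates have their own cardinality budget.

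## References

[1] A. Ardestani-Jaafari and E. Delage. Robust optimization of sums of piecewise linear functions with application to inventory problems. *Operations Research*, 64(2):474–494, 2016.

[2] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52(1):35–53, 2004.

[3] M. Goerigk, S. Lendl, and L. Wulf. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011, 2022.

[4] C. Grüne and L. Wulf. Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization. arXiv:2311.10540, 2023.

[5] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[6] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[7] S. Netessine and N. Rudi. Centralized and competitive inventory models with demand substitution. *Operations Research*, 51(2):329–335, 2003.

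[8] M. Poss, J. Kurtz, M. Goerigk, and D. Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.

[9] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1998.

[10] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[11] G. J. Woeginger. The trouble with the second quantifier. *4OR*, 19:157–181, 2021.

[12] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33, 1976.

[13] J. Zhang, W. Xie, and S. C. Sarin. Multiproduct newsvendor problem with customer-driven demand substitution: A stochastic integer program perspective. *INFORMS Journal on Computing*, 33(3), 2021.

[14] J. Zhang, W. Xie, and S. C. Sarin. Robust multi-product newsvendor model with uncertain demand and substitution. *European Journal of Operational Research*, 293(1), 2021.

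## Appendix A. Proofs

### A.1 Proof of Proposition 3

Partition the products into
$$A=\{j:Q_j\ge D_j\},\qquad B=\{j:D_j-l_j<Q_j<D_j\},\qquad C=[n]\setminus(A\cup B).$$
For $Y\subseteq B$, define
$$g_j(Y)=\Big(\sum_{i\in A\cup Y}\alpha_{ji}P_i-P_j\Big)_+,\qquad \Gamma_C(Y)=\sum_{j\in C}D_jg_j(Y),\qquad \Gamma_B(Y)=\sum_{j\in B\setminus Y}D_jg_j(Y).$$
Each $g_j$ is nondecreasing in $Y$, and $\Gamma_B(B)=0$.

**Step 1: The assortment.** Fix a set $Y\subseteq B$ that maximizes
$$\Phi(Y)=(1-\theta)\Gamma_C(Y)+\theta\,\Gamma_B(Y),$$
and let $T=A\cup Y\cup\{j:g_j(Y)=0\}$. Then $w_j(T)=P_j$ for $j\in A\cup Y$, and $w_j(T)\ge P_j+g_j(Y)$ for all other $j$. Thus, in every scenario,
$$\sum_jw_j(T)D_j^Z\ge\sum_jP_jD_j^Z+\sum_{j\in C\cup(B\setminus Y)}D_j^Zg_j(Y).\tag{7}$$

**Step 2: A bound in each scenario.** Let $Z_B=Z\cap B$ and $o_j=(D_j^Z-Q_j)_+$. Since $S_i\ge P_i$, we have $\Pi(\boldsymbol Q,Z)\le\sum_iP_i\min\{Q_i,d_i\}$.

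If $i\in A\cup Z_B$, then $o_i=0$ and $\min\{Q_i,d_i\}\le D_i^Z+\sum_j\alpha_{ji}o_j$. Otherwise, $Q_i\le D_i^Z$ and $\min\{Q_i,d_i\}=D_i^Z-o_i$. Moreover, $o_j\le D_j^Z$ for $j\in C$, and $o_j\le\theta D_j$ for $j\in B\setminus Z_B$. Collecting the coefficients of each $o_j$ gives
$$\Pi(\boldsymbol Q,Z)\le\sum_jP_jD_j^Z+\sum_{j\in C}D_j^Zg_j(Z_B)+\theta\,\Gamma_B(Z_B).\tag{8}$$

Put $U=Y\cup Z_B$. By the monotonicity of $g_j$ and the bounds $(1-\theta)D_j\le D_j^Z\le D_j$,
$$D_j^Z\big[g_j(Z_B)-g_j(Y)\big]\le D_j\big[g_j(U)-g_j(Y)\big]-(1-\theta)D_j\big[g_j(U)-g_j(Z_B)\big].$$
Let $\Delta(Z)=\Pi(\boldsymbol Q,Z)-\sum_jw_j(T)D_j^Z$. Summing the last inequality over $j\in C$ and using (7) and (8), we obtain
$$\begin{aligned}\Delta(Z)&\le\theta\,\Gamma_C(U)-\Gamma_C(Y)+\Phi(Z_B)-\sum_{j\in B\setminus Y}D_j^Zg_j(Y)\\&\le\theta\big[\Gamma_C(U)-\Gamma_C(Y)\big]+\theta\,\Gamma_B(Y)-\sum_{j\in B\setminus Y}D_j^Zg_j(Y),\end{aligned}\tag{9}$$
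where the second inequality uses $\Phi(Z_B)\le\Phi(Y)$.

**Step 3: Taking expectations.** Let $\tilde Z$ have marginals at most $\rho$, and let $\tilde U=Y\cup(\tilde Z\cap B)$. The quantity $g_j(\tilde U)$ is a convex nondecreasing function of $\sum_{i\in\tilde U\setminus Y}\alpha_{ji}P_i$. This sum lies between $0$ and $\sum_{i\in B\setminus Y}\alpha_{ji}P_i$, and its mean is at most $\rho$ times the latter value. Bounding the convex function by its chord gives
$$\mathbb E\,\Gamma_C(\tilde U)-\Gamma_C(Y)\le\rho\big[\Gamma_C(B)-\Gamma_C(Y)\big]\le\frac{\rho\theta}{1-\theta}\Gamma_B(Y),$$
where the second inequality follows from $\Phi(B)\le\Phi(Y)$. Also, $\mathbb ED_j^{\tilde Z}\ge(1-\rho\theta)D_j$. Hence (9) yields
$$\mathbb E\,\Delta(\tilde Z)\le\Big(\frac{\rho\theta^2}{1-\theta}+\theta-1+\rho\theta\Big)\Gamma_B(Y)=\frac{\rho\theta-(1-\theta)^2}{1-\theta}\,\Gamma_B(Y)\le0.\qquad\square$$

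### A.2 Proof of Theorem 2

**Step 1: Part (i).** Exactness is Corollary 1. By (6), an assortment is a certificate for $v^*\ge\tau$, so the problem is in NP.

NP-hardness of the deterministic model is due to [13]. The following reduction verifies it under our restrictions. Given a graph with $N$ vertices, create a product with $D=P=S=1$ for each vertex, and one extra product with $D=0$ and $P=S=2$. Let $\boldsymbol l=\boldsymbol0$. Each vertex has rate $1/2$ to the extra product and rate $1/(2N)$ to each neighbor. It is optimal in (6) to include the extra product. Hence $v^*=N+c/(2N)$, where $c$ is the size of a maximum cut.

**Step 2: Membership in $\Sigma_2^p$.** Split $[\boldsymbol0,\boldsymbol M]$ into boxes at the breakpoints $D_j-l_j$ and $D_j$. On each box, every $d_i(\cdot,Z)$ is affine. There, $f(\boldsymbol Q)\ge\tau$ is the linear system
$$\sum_iP_iQ_i-\sum_{i\in U}S_i\big(Q_i-d_i(\boldsymbol Q,Z)\big)\ge\tau\qquad(U\subseteq[n],\ |Z|\le k).$$
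A nonempty polyhedron whose inequalities each have polynomial encoding length contains a point of polynomial encoding length [9, Chapter 10]. Thus $v^*\ge\tau$ if and only if there is such a point $\boldsymbol Q$ with $\Pi(\boldsymbol Q,Z)\ge\tau$ for all $|Z|\le k$.

**Step 3: A graph problem.** The following problem is $\Sigma_2^p$-complete [10, 12]: given a 3-CNF formula $\phi(\boldsymbol x,\boldsymbol x')$, decide whether some $\boldsymbol x\in\{0,1\}^p$ makes $\phi(\boldsymbol x,\cdot)$ unsatisfiable. Let $r\ge2$ be the number of clauses, which we may increase by repeating clauses. Put
$$h=\frac{r-1}2-\frac1r.$$

We start from Karp's clique construction [5]. Its vertex set $V_0$ consists of the occurrences of literals in clauses. Two occurrences are adjacent if they belong to different clauses and are not complementary. Give $v\in V_0$ the *penalty* $\pi_v(\boldsymbol x)=1$ if it is an $\boldsymbol x$-literal that is false under $\boldsymbol x$, and penalty $0$ otherwise. Then $\phi(\boldsymbol x,\cdot)$ is satisfiable if and only if $V_0$ contains an $r$-clique of total penalty zero.

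For each $v\in V_0$, add $r-1$ pairs of new vertices. Add edges so that these pairs and $\{v\}$ are the parts of a complete $r$-partite graph $K_v$. Both vertices of the first pair get penalty $1-\pi_v(\boldsymbol x)$, and the other new vertices get penalty $0$. Every $r$-clique of $K_v$ then has total penalty $1$.

Call the resulting graph $(V,E)$. Every penalty has the form
$$\pi_v(\boldsymbol x)=\pi_{v0}+\sum_{u\in[p]}\pi_{vu}x_u,\qquad\pi_{v0}\in\{0,1\},\quad\pi_{vu}\in\{-1,0,1\}.$$
For $Y\subseteq V$, let $E(Y)$ be the set of edges inside $Y$, and define
$$c_{\boldsymbol x}(Y)=\sum_{v\in Y}\big(h+\pi_v(\boldsymbol x)\big)-|E(Y)|.$$

**Claim 1.** *(a) We have $c_{\boldsymbol x}(Y)\ge0$ for all $|Y|\le r$ if and only if $\phi(\boldsymbol x,\cdot)$ is unsatisfiable.*

*(b) Let $0<\omega\le2/(3|V_0|)$. There is a random set $\tilde Y\subseteq V$ that always satisfies $|\tilde Y|\le r$ and $c_{\boldsymbol x}(\tilde Y)=0$ for all $\boldsymbol x$, and such that*
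$$\mathbb P(|\tilde Y\cap e|=2)<\omega<\mathbb P(|\tilde Y\cap e|\ge1)\qquad(e\in E).$$

*Proof.* (a) If $|Y|<r$, then $|E(Y)|\le|Y|(r-2)/2\le h|Y|$, so $c_{\boldsymbol x}(Y)\ge0$. If $|Y|=r$, then
$$c_{\boldsymbol x}(Y)=\binom r2-|E(Y)|+\sum_{v\in Y}\pi_v(\boldsymbol x)-1.$$
This is negative exactly when $Y$ is a clique of penalty zero. An $r$-clique containing a new vertex lies in some $K_v$ and has penalty $1$. Hence an $r$-clique of penalty zero lies in $V_0$.

(b) Select each $v\in V_0$ with probability $3\omega/2$, these events being disjoint, and let $\tilde Y$ be a uniformly random $r$-clique of $K_v$. With the remaining probability, let $\tilde Y=\emptyset$. The two probabilities in the claim are:

- $0$ and $3\omega$ for an edge inside $V_0$;
- $3\omega/4$ and $3\omega/2$ for an edge with one new end;
- $3\omega/8$ and $9\omega/8$ for an edge with two new ends. □

**Step 4: The common part of the two reductions.** As in [14, Theorem 1], both vertices and edges become products. Fix a rational $\beta>0$ with $1/(1+\beta)\le\theta$. A *source* is a product with $D=\beta+1$, $l=1$ and $P=S=0$. Let $L\ge|V|$ be a number specified later. We create the following products, and all unspecified rates are zero.

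- There is a source for each element of $V\cup F$, where $F$ is a set of $r$ additional elements.
- The *collector* $0$ has $D_0=l_0=0$ and $P_0=S_0=1$. We set $\alpha_{v0}=L+h+\pi_{v0}-\deg v$ for $v\in V$, and $\alpha_{v0}=L$ for $v\in F$.
- Each $u\in[p]$ is a *switch*, with $l_u=0$, $P_u=S_u=1$ and $\alpha_{u0}=2$. We set $\alpha_{vu}=1+\pi_{vu}$ for $v\in V$ and $\alpha_{vu}=1$ for $v\in F$. Its demand is $D_u=r+\beta\sum_{v\in V\cup F}\alpha_{vu}$.
- Each $e\in E$ is an *edge product*, with $\alpha_{ve}=1$ for its two ends. Its other data are given in Steps 5 and 6.

All rates are nonnegative, but some exceed one. A change of units corrects this. Put the sources in layer $0$, the switches and edge products in layer $1$, and the collector in layer $2$. Every positive rate, including those added below, leads to a higher layer. Let $K$ be the ceiling of $\max_j\sum_i\alpha_{ji}$. In layer $t$, divide all quantities by $K^t$ and multiply $P$ and $S$ by $K^t$. Divide each rate from layer $t$ to layer $t'$ by $K^{t'-t}$. This preserves profits and membership in $\mathcal I(\theta,\rho)$, and it gives $\sum_i\alpha_{ji}\le1$. We work in the original units.

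We next simplify an arbitrary $\boldsymbol Q$ without decreasing its profit in any scenario. First, order nothing of any source, and order $M_0$ of the collector. The collector then sells its whole effective demand.

Define the *contribution* of a layer-1 product as its own profit plus the collector's sales from its unmet demand. In each scenario, this depends only on that product's order. If $Q_u\le D_u$, a switch contributes $2D_u-Q_u$, which is largest at $Q_u=0$. If $Q_u\ge D_u$, its contribution is largest at $Q_u=M_u$. So we may also take $Q_u=x_uM_u$ with $\boldsymbol x\in\{0,1\}^p$. We call such an order vector *normal*.

In a given scenario, let $Y$ be the set of spared products in $V$, and let $N$ be the number of spared products in $V\cup F$. Switch $u$ contributes
$$2D_u+x_u\Big(N-r+\sum_{v\in Y}\pi_{vu}\Big).$$
Write $|\boldsymbol x|=\sum_ux_u$. Up to a constant independent of $\boldsymbol x$ and the scenario, the switches and the collector's sales from $V\cup F$ together yield
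$$(L+|\boldsymbol x|)(N-r)+\sum_{v\in Y}\big(h+\pi_v(\boldsymbol x)-\deg v\big).\tag{10}$$
We will also use
$$\sum_{e\in E}\min\{1,|Y\cap e|\}=\sum_{v\in Y}\deg v-|E(Y)|.\tag{11}$$

From now on, scenarios involve only products with $l_j>0$. Call a scenario *full* if it hits exactly $k$ of them. By monotonicity, the minimum in (1) is attained at a full scenario.

Each reduction specifies a number $\tau$ and a common order $Q_E$ for the edge products. Let $\boldsymbol Q^{\boldsymbol x}$ be the normal vector with switches $\boldsymbol x$ and all edge orders equal to $Q_E$. We will verify two properties.

**(P1)** We have $f(\boldsymbol Q^{\boldsymbol x})\ge\tau$ if and only if $c_{\boldsymbol x}(Y)\ge0$ for all $|Y|\le r$.

**(P2)** There is a random full scenario $\tilde Z$ such that $\Pi(\boldsymbol Q^{\boldsymbol x},\tilde Z)=\tau$ always holds for all $\boldsymbol x$, and $Q_E$ is the unique maximizer of each edge product's expected contribution.

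These properties suffice. If $\boldsymbol Q$ is normal with switches $\boldsymbol x$ and $f(\boldsymbol Q)\ge\tau$, then
$$\tau\le\mathbb E\,\Pi(\boldsymbol Q,\tilde Z)\le\mathbb E\,\Pi(\boldsymbol Q^{\boldsymbol x},\tilde Z)=\tau.$$
Uniqueness forces $\boldsymbol Q=\boldsymbol Q^{\boldsymbol x}$. By (P1) and Claim 1(a), $v^*\ge\tau$ therefore holds if and only if some $\boldsymbol x$ makes $\phi(\boldsymbol x,\cdot)$ unsatisfiable.

**Step 5: The case $\rho<1$.** Let
$$\omega=1\big/\big\lceil\max\{1/(1-\rho),\,3|V_0|/2\}\big\rceil.$$
Give each edge product $D_e=l_e=0$, $P_e=1-\omega$ and $S_e=1$. Set $L=k=|V|$ and $Q_E=2\beta+1$. The instance belongs to $\mathcal I(\theta,\rho)$, and product $e$ contributes
$$\min\{Q_e,\,2\beta+|Y\cap e|\}-\omega Q_e.$$

A full scenario has $N=r$, and every $Y$ with $|Y|\le r$ occurs in one. By (10) and (11), there is a constant $\tau$ such that $\Pi(\boldsymbol Q^{\boldsymbol x},Z)=\tau+c_{\boldsymbol x}(Y)$ in every full scenario. This proves (P1).

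For (P2), spare the set $\tilde Y$ from Claim 1(b) and $r-|\tilde Y|$ elements of $F$. The profit of $\boldsymbol Q^{\boldsymbol x}$ is then $\tau$. The expected contribution of $e$ is concave in $Q_e$, and its left and right derivatives at $Q_E$ are
$$\mathbb P(|\tilde Y\cap e|\ge1)-\omega>0\qquad\text{and}\qquad\mathbb P(|\tilde Y\cap e|=2)-\omega<0.\tag{12}$$
This proves (P2).

**Step 6: The case $\theta>\theta_0$.** Every product in this construction has $P=S$, so it applies to every $\rho$.

Since $1/\theta_0-1=(1+\sqrt5)/2$, we can choose $\beta$ in Step 4 with $\beta^2<\beta+1$. We can then fix an integer $I\ge1$ so large that
$$\beta(J+1)<J+I,\qquad\text{where }J=(I+2)\beta.\tag{13}$$
This is the only use of $\theta>\theta_0$.

Let $\sigma=I+p+1$, and repeat clauses before building the graph so that $h\ge\sigma$. With $m=|E|$, set
$$H=\big\lceil\max\{(J+1)(J+I+2),\ mI,\ |V|+\sigma\}\big\rceil,$$
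$$\delta=\frac J{H-J-I-2},\qquad\Lambda=H+\delta,\qquad L=\Lambda-\sigma.$$
Then $L\ge|V|$ and $0<\delta\le1/(J+I+2)$. In particular, $\delta H=J+\delta(J+I+2)\le J+1$.

Add a source $s$ with $\alpha_{s0}=\Lambda-mI\ge0$ and $\alpha_{se}=I$ for all $e\in E$. Give each edge product the data
$$D_e=(\beta+1)H,\qquad l_e=H,\qquad P_e=S_e=1,\qquad\alpha_{e0}=1+\delta.$$
Set $k=|V|+m$, so that a full scenario spares $r+1$ elements of $V\cup F\cup E\cup\{s\}$. The instance belongs to $\mathcal I(\theta,1)$.

Write $y_j=1-z_j$. The substitute demand reaching $e$ is $J_e=J+Iy_s+|Y\cap e|$. If $Q_e=\beta H+q$, then $e$ contributes
$$D_e^Z+\delta(Hy_e-q)_++\min\{(q-Hy_e)_+,\,J_e\}.\tag{14}$$
Let $q^*=J+I+1$ and $Q_E=\beta H+q^*$. Note that $q^*+1<H$.

*Proof of (P1).* At $q=q^*$, expression (14) equals $\beta H+J+\Lambda$ if $e$ is spared. It equals $\beta H+J+\min\{I+1,Iy_s+|Y\cap e|\}$ if $e$ is hit. Let $E'$ be the set of spared edge products. By (10), there is a constant $\tau$ such that, in every scenario,
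$$\begin{aligned}\Pi(\boldsymbol Q^{\boldsymbol x},Z)-\tau={}&(L+|\boldsymbol x|)(N-r)+\Lambda(y_s+|E'|-1)-mIy_s\\&+\sum_{v\in Y}\big(h+\pi_v(\boldsymbol x)-\deg v\big)+\sum_{e\notin E'}\min\{I+1,\,Iy_s+|Y\cap e|\}.\end{aligned}\tag{15}$$
In a full scenario, $N-r=1-y_s-|E'|$. The first two terms then sum to $\kappa(y_s+|E'|-1)$, where $\kappa=\sigma-|\boldsymbol x|\in[I+1,\sigma]$.

If $y_s=1$, then $|Y|\le r$, and (11) gives
$$\Pi(\boldsymbol Q^{\boldsymbol x},Z)-\tau=c_{\boldsymbol x}(Y)+\sum_{e\in E'}\big(\kappa-I-\min\{1,|Y\cap e|\}\big)\ge c_{\boldsymbol x}(Y).$$
Equality holds when $E'=\emptyset$, and every $Y$ with $|Y|\le r$ occurs in such a scenario.

If $y_s=0$, then
$$\Pi(\boldsymbol Q^{\boldsymbol x},Z)-\tau=\sum_{v\in Y}\big(h+\pi_v(\boldsymbol x)\big)-\kappa+\sum_{e\in E'}\big(\kappa-|Y\cap e|\big).$$
For $Y\ne\emptyset$, this is nonnegative because $h\ge\kappa\ge2$. For $Y=\emptyset$, we have $N\le r$ and hence $|E'|\ge1$, so the value is $\kappa(|E'|-1)\ge0$. This proves (P1).

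*Proof of (P2).* Take a sufficiently small $\eta>0$, and put $\omega=\delta\eta/(1-m\eta)$. These two numbers are not part of the instance. For each $e'\in E$, with probability $\eta$ spare exactly $F\cup\{e'\}$. With the remaining probability $1-m\eta$, spare $s$, the set $\tilde Y$ from Claim 1(b), and $r-|\tilde Y|$ elements of $F$. By the calculations above, $\boldsymbol Q^{\boldsymbol x}$ earns $\tau$ in all these scenarios.

Fix $e$, and let $\Psi(q)$ be the expectation of (14) without the term $D_e^Z$. We consider three ranges of $q$.

- For $0\le q\le H$,
$$\Psi(q)=\eta\delta(H-q)+(m-1)\eta\min\{q,J\}+(1-m\eta)\,\mathbb E\min\{q,\,J+I+|\tilde Y\cap e|\}.$$
This function is concave, and its one-sided derivatives at $q^*$ are $1-m\eta$ times those in (12). Thus $q^*$ is the unique maximizer on this range.

- For $-\beta H\le q\le0$, inequality (13) gives, for small $\eta$,
$$\Psi(q)\le\delta H(\beta+\eta)\le(J+1)(\beta+\eta)<(1-m\eta)(J+I)\le\Psi(q^*).$$

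- For $q\ge H$, the last two terms of (14) sum to at most $J_e$. At $q^*+1$, they sum to exactly $J_e$ in each of our scenarios. Indeed, if $e$ is hit, then $J_e\le q^*+1$. If $e$ is spared, then $J_e=J=\delta(H-q^*-1)$. Hence $\Psi(q)\le\Psi(q^*+1)<\Psi(q^*)$.

This proves (P2).

In both reductions, $\beta$ is a constant, and so are $I$ and $J$ in the second. All data, including $\tau$, can be computed in polynomial time. Their numerators and denominators are polynomially bounded, also after the change of units. This completes the proof of $\Sigma_2^p$-hardness.

**Step 7: Inexactness in part (ii).** If $\rho<1$, take the instance behind (5) with $\rho'<1$. Its derivation does not use the condition $\theta\rho\le(1-\theta)^2$, and it gives $v^{CA}<v^*$.

If $\theta>\theta_0$, take an instance from Step 6 with $v^*\ge\tau$, and suppose that $f^{CA}(\boldsymbol Q)\ge\tau$ for some $\boldsymbol Q$. By Proposition 1, we may assume that $\boldsymbol Q$ is normal. Since $f\ge f^{CA}$, Step 4 gives $\boldsymbol Q=\boldsymbol Q^{\boldsymbol x}$ for some $\boldsymbol x$.

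By (15), sparing exactly $F$ gives profit $\tau-\Lambda$. Sparing exactly $F\cup\{s,e\}$, for one edge $e$, gives profit $\tau+\Lambda-I$. These scenarios hit $k+1$ and $k-1$ products, respectively. Their equal mixture is feasible in Proposition 1, so $f^{CA}(\boldsymbol Q)\le\tau-I/2$, a contradiction. Hence $v^{CA}<\tau\le v^*$. □
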